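# A Sharp Decay-Rate Guarantee for Projection-based Control of Dissipative Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting the input-output pair of a controller onto a suitable sector stabilizes every detectable $(q,s,r)$-dissipative single-input single-output plant, almost regardless of the controller dynamics. We determine how far this result can be strengthened to a guarantee on speed. Suppose that the plant is differentiable at the origin and that every static gain in the sector gives its linearization a decay rate of at least $\alpha>0$. We prove that under every admissible projection-based controller the plant state has asymptotic decay rate at least $m\alpha$. The factor $m\in(0,1)$ depends only on a ratio $\kappa$, which equals $k_2/k_1$ for passive plants and the sector $[k_1,k_2]$. The best factor over plants of all orders is identified exactly as the value of a scalar extremal problem. It is of order $\kappa^{-1/2}$ for wide sectors. For thin sectors it tends to one only logarithmically, and we find the sharp constant. For passive plants that are merely Lipschitz, no positive factor exists.

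## 1 Introduction

A projection-based controller (PBC) keeps its input and output in a sector by correcting its own dynamics. The hybrid integrator-gain system [2] is the best-known example, and a general solution theory is given in [3]. Chu, van den Eijnden and Heemels [1] showed that a sector matched to the dissipativity of a detectable plant yields global asymptotic stability. The only condition on the unprojected controller is input-to-state stability of its internal states. Their simulations compare PBCs with a static gain from the same sector, but their theorem gives no rate. This leaves open how much of the speed of the static gains survives when the controller dynamics are chosen freely.

For a given linear plant, decay rates can be certified by shifted frequency-domain inequalities [4], [5]. Gannot [5] also compares nonlinear and linear rates for certain perturbations of the damped oscillator, and Ghisi, Gobbino and Haraux [6] show that time-dependent damping can outperform constant damping. These results concern individual plants or particular families. Moreover, a certificate of circle-criterion type need not be tight for a given plant [7]. Converse small-gain theorems such as [8] do not remove this difficulty, since perturbations of bounded gain need not respect a sector at each instant. We know of no earlier comparison with static gains that is uniform over dissipative plants of all orders.

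The main contribution of this paper is such a comparison, with the best possible constant. For plants that are differentiable at the origin, every PBC covered by [1] retains a fraction $m$ of the decay rate of the slowest static gain in the sector. No larger fraction can be guaranteed, even for linear plants and for linear unprojected controllers with arbitrarily fast stable poles. In terms of the sector ratio $\kappa$,

$$
1-m=\frac{\log(1+\sqrt2)}{\log\frac{8}{\kappa-1}+o(1)}\quad(\kappa\downarrow1),\qquad 1.41<\sqrt\kappa\,m<1.61\quad(\kappa\text{ large}).\tag{1}
$$

The guarantee uses classical tools: wave variables, the bounded real lemma, and the conformal map of a slit plane familiar from gain-margin optimization [9]. The main work lies in its sharpness. We construct trigonometric polynomials that obey the sector pointwise, and then fit a dissipative plant to all their harmonics without slowing down any static gain.

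Section 2 formulates the problem, and Section 3 develops the construction. Section 4 proves the main results. Section 5 gives examples, including the failure for Lipschitz plants, and Section 6 concludes.

## 2 System description and problem formulation

### 2.1 Plant model

We consider the plant

$$
\dot x=f(x,u),\qquad y=Cx,\tag{2}
$$

with $x\in\mathbb R^n$, scalar $u$ and $y$, and continuous $f$. It is *detectable* if its solutions with $u=0$ exist for all $t\ge0$ and those with $y\equiv0$ tend to zero. It is *$(q,s,r)$-dissipative* if there is a $C^1$ function $V$, bounded above and below by $\mathcal K_\infty$-functions of $\|x\|$, such that

$$
\nabla V(x)^\top f(x,u)\le qu^2+2suy+ry^2\quad\text{for all }x,u.
$$

Passivity is the case $(q,s,r)=(0,\frac12,0)$.

**Assumption 1.** The plant is detectable and $(q,s,r)$-dissipative.

**Assumption 2.** At the origin, $f(x,u)=Ax+Bu+o(\|x\|+|u|)$.

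### 2.2 Projection-based control

The unprojected controller is

$$
\dot z_1=f_1(z_1,z_2,y),\qquad \dot z_2=f_2(z_1,z_2,y),\qquad u=-z_1,\tag{3}
$$

with $f_1,f_2$ continuous. We call it *admissible* if the $z_2$-dynamics are input-to-state stable with respect to $(z_1,y)$. For $k_1<k_2$, let $\mathcal S$ be the set of states $(x,z)$ with

$$
(u+k_1y)(u+k_2y)\le0.\tag{4}
$$

The PBC loop is obtained by replacing the velocity of (2), (3) with the nearest vector in the tangent cone of $\mathcal S$ that has the same $x$-component [1], [3]. Solutions are in the sense of Carathéodory. A solution of the unprojected loop that stays in $\mathcal S$ also solves the PBC loop, because its velocity already lies in the tangent cone.

**Assumption 3.** Either $q>0$ and $s^2>qr$, or $q=0$ and $s>0$. Moreover, $qk^2-2sk+r<0$ for all $k\in[k_1,k_2]$.

This includes the three sector designs of [1, Section 3]. By the S-lemma, the last condition is equivalent to the matrix inequality imposed there. We use the following result.

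**Stability theorem** ([1, Theorem 1]). *Under Assumptions 1 and 3, the PBC loop with any admissible controller is globally asymptotically stable.*

### 2.3 Problem formulation

We define the decay rate of a plant trajectory and the rate of the slowest static gain by

$$
\gamma(x)=-\limsup_{t\to\infty}\frac{\log\|x(t)\|}{t},\qquad
\alpha=-\max_{k\in[k_1,k_2]}\ \max\operatorname{Re}\operatorname{spec}(A-kBC).
$$

Only the plant state enters $\gamma$, so slow controller states that do not affect the plant play no role.

Fix $q,s,r,k_1,k_2$ satisfying Assumption 3. The problem is to find the infimum of $\gamma(x)/\alpha$ over all plants that satisfy Assumptions 1 and 2 with $\alpha>0$, all admissible controllers, and all solutions of the PBC loop.

## 3 Design of slowly converging loops

### 3.1 Wave variables and an extremal problem

Let $k_-$ be the smallest root of $qk^2-2sk+r$. The supply rate factors as $\ell_1\ell_2$, with the independent linear forms

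$$
\ell_1=u+k_-y,\qquad \ell_2=qu+(2s-qk_-)y .
$$

On the line $u=-ky$ we have $\ell_1=-\chi(k)\ell_2$, where

$$
\chi(k)=\frac{k-k_-}{2s-qk_--qk}.
$$

By Assumption 3, $\chi$ is positive and strictly increasing on $[k_1,k_2]$. Set

$$
\kappa=\frac{\chi(k_2)}{\chi(k_1)}>1,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(0,1).
$$

For passive plants, $\kappa=k_2/k_1$.

Define $k_0\in(k_1,k_2)$ by $\chi(k_0)=\chi_0:=\sqrt{\chi(k_1)\chi(k_2)}$, and introduce

$$
a=\frac{\chi_0\ell_2+\ell_1}{2\sqrt{\chi_0}},\qquad b=\frac{\chi_0\ell_2-\ell_1}{2\sqrt{\chi_0}} .
$$

The supply rate is then $a^2-b^2$. On $u=-ky$ we have $a=\frac{\chi_0-\chi(k)}{\chi_0+\chi(k)}\,b$. Hence the static gains in the sector are the lines $a=\rho\delta b$ with $\delta\in[-1,1]$, and (4) is equivalent to

$$
|a|\le\rho|b|.\tag{5}
$$

Furthermore, $a=c_0(u+k_0y)$ and $b=da+c_1y$, where $c_0,c_1\neq0$ and $d=\frac{\chi_0q-1}{\chi_0q+1}\in[-1,1)$. The linearized plant becomes $\dot x=A_0x+B_0a$, $b=C_0x+da$, with

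$$
A_0=A-k_0BC,\qquad B_0=B/c_0,\qquad C_0=c_1C.\tag{6}
$$

Write $T(p)=d+C_0(pI-A_0)^{-1}B_0$ and $\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$.

**Lemma 1.**

(a) *For real $\beta$, we have $\alpha\ge\beta$ if and only if $A_0$ has no eigenvalue in $\operatorname{Re}p>-\beta$ and $\rho T$ maps this half-plane into $\Omega$.*

(b) *If Assumptions 1 and 2 hold and $\alpha>0$, then $|T(p)|\le1$ for $\operatorname{Re}p\ge0$.*

*Proof.* If $k$ corresponds to $\delta$, then

$$
\det(pI-A+kBC)=\det(pI-A_0)\,\frac{1-\delta\rho T(p)}{1-\delta\rho d}.
$$

Letting $\delta$ range over $[-1,1]$ gives (a).

For (b), apply the input $\varepsilon u$ from $x(0)=0$, with $u$ continuous on $[0,t_1]$. By Assumption 2 and Gronwall's inequality, any corresponding solution $x_\varepsilon$ is $O(\varepsilon)$, and $x_\varepsilon/\varepsilon$ converges uniformly to the response of the linearization. The integrated supply is nonnegative, since $V\ge0=V(0)$. Dividing by $\varepsilon^2$ shows that the linearization, started at rest, satisfies $\int_0^{t_1}b^2\le\int_0^{t_1}a^2$.

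The matrix $A_0$ is Hurwitz, so taking $a$ sinusoidal and $t_1\to\infty$ gives $|T|\le1$ on the imaginary axis. The maximum principle completes the proof. ∎

Normalizing $\alpha$ to one leads to the following problem. Let $D=\{\operatorname{Re}p>-1\}$ and $D_0=\{\operatorname{Re}p\ge0\}$.

**Definition 1.** Let $\mathcal W_\rho$ be the class of holomorphic maps $W:D\to\Omega$ with $|W|\le\rho$ on $D_0$, and let

$$
m(\rho)=\inf\{\sigma\in(0,1):\ |W(-\sigma)|\ge1\text{ for some }W\in\mathcal W_\rho\}.
$$

Members of $\mathcal W_\rho$ need not be real or rational. The class is invariant under vertical translations of $p$.

A change of variable makes the class convex. The function $\tanh$ maps $\Sigma=\{|\operatorname{Im}h|<\pi/2\}$ conformally onto $\Omega$, and

$$
|\tanh(\xi+i\eta)|^2=\frac{\cosh2\xi-\cos2\eta}{\cosh2\xi+\cos2\eta}.
$$

Thus, in $\Sigma$, we have $|\tanh h|\ge1$ exactly when $|\operatorname{Im}h|\ge\pi/4$. Also, $|\tanh h|\le\rho$ holds exactly on

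$$
L=\{\xi+i\eta:\ |\eta|<\pi/4,\ (1-\rho^2)\cosh2\xi\le(1+\rho^2)\cos2\eta\}.
$$

The set $L$ is compact, convex and symmetric under conjugation. It has $0$ in its interior, and $|\eta|\le\arctan\rho$ on it. Consequently

$$
\mathcal H_\rho=\{\operatorname{artanh}W:W\in\mathcal W_\rho\}=\{H:D\to\Sigma\text{ holomorphic},\ H(D_0)\subset L\}
$$

is convex.

For $\sigma\in(0,1)$, the set $K_\sigma=\{H(-\sigma):H\in\mathcal H_\rho\}$ is therefore convex. It contains $L$, as constant functions show. It is symmetric under conjugation, because $\overline{H(\bar p)}$ belongs to $\mathcal H_\rho$ whenever $H$ does.

### 3.2 Design of the signals

A nonzero sinusoid cannot pointwise dominate another one that is in quadrature with it. With several harmonics this obstruction disappears. We write $\hat g_j$ for the coefficient of $e^{ijt}$ in $g$.

**Lemma 2.** *For every $\lambda_0\in(0,1)$ there are $\lambda\in(\lambda_0,1]$ and real trigonometric polynomials $\mathsf a$ and $\mathsf b\not\equiv0$, with odd harmonics only, such that $|\mathsf a(t)|\le|\mathsf b(t)|$ for all $t$ and*

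$$
\hat{\mathsf b}_j=w_j\hat{\mathsf a}_j,\qquad w_j\in\{0,\ i/\lambda,\ -i/\lambda\},\qquad\text{for all }j.
$$

*Proof.* Let $\delta$ be a Fejér mean of $\operatorname{sgn}\sin2t$. It satisfies $|\delta|\le1$ and $\delta(t+\pi/2)=-\delta(t)$. Take its order so large that $\|\delta\cos\|_2>\lambda_0\|\cos\|_2$.

On the real trigonometric polynomials with odd harmonics, define $Mg=\delta g$ and $Qg=g(\cdot+\pi/2)$. For the $L^2$ inner product, $M^*=M$, $Q^*=Q^{-1}=-Q$ and $MQ=-QM$. Hence $QM$ is a symmetric contraction.

Compress $QM$ to the harmonics $|j|\le N$, where $N>\deg\delta$. The compression is symmetric, and testing it on $\cos t$ shows that its norm $\lambda$ lies in $(\lambda_0,1]$. Let $\mathsf b$ be an eigenvector with eigenvalue $\pm\lambda$, and let $\mathsf a=\delta\mathsf b$. Then $|\mathsf a|\le|\mathsf b|$. For odd $j$ with $|j|\le N$ we have $i^j\hat{\mathsf a}_j=\pm\lambda\hat{\mathsf b}_j$, and all other $\hat{\mathsf b}_j$ vanish. ∎

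### 3.3 Design of the plant

The next lemma shows that values attainable at one frequency can be prescribed independently at finitely many widely separated frequencies.

**Lemma 3.** *Let $\sigma\in(0,1)$, let $J_+$ be a finite nonempty set of positive integers, and let $h_j\in\operatorname{int}K_\sigma$ for $j\in J_+$. For all large $\omega$ there is a real rational $W\in\mathcal W_\rho$, without poles in $\overline D$, such that*

$$
W(\infty)=\rho d,\qquad W(-\sigma+ij\omega)=\tanh h_j\quad(j\in J_+).
$$

*Proof. Step 1: localization.* Let $h\in\operatorname{int}K_\sigma$. Write $h=cH(-\sigma)$ with $0<c<1$ and $H\in\mathcal H_\rho$. Choose $\varepsilon_0>0$ such that the open $\varepsilon_0$-neighborhoods of $c\Sigma$ and $cL$ lie in $\Sigma$ and $\operatorname{int}L$, respectively.

For small $\varepsilon>0$, the map $\psi(p)=(1-2\varepsilon)p/(1+\varepsilon p)$ sends $D_0$ into itself, and it sends $\overline D\cup\{\infty\}$ onto a compact disc in $D$. Thus $H_1=cH\circ\psi$ is bounded. Fix $\varepsilon$ so that $|H_1(-\sigma)-h|<\varepsilon_0/4$.

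Let $H_2(p)=(p+2)^{-\theta}H_1(p)$ with $\theta>0$. On $\overline D$ we have $|p+2|\ge1$ and

$$
\big|H_2(p)-|p+2|^{-\theta}H_1(p)\big|\le\tfrac{\pi\theta}{2}\sup|H_1| .
$$

Fix $\theta$ so small that the right side is below $\varepsilon_0/2$ and $|H_2(-\sigma)-h|<\varepsilon_0/4$. By convexity, $|p+2|^{-\theta}H_1(p)$ lies in $c\Sigma$, and it lies in $cL$ if $p\in D_0$. Therefore

$$
H_3(p)=H_2(p)+\big(h-H_2(-\sigma)\big)\frac{2-\sigma}{p+2}
$$

maps $\overline D$ into $\Sigma$ and $D_0$ into $\operatorname{int}L$.

The function $U=\tanh H_3$ is holomorphic in $D$, continuous on $\overline D\cup\{\infty\}$, and zero at infinity. It satisfies

$$
U(\overline D)\text{ has compact closure in }\Omega,\qquad \sup_{D_0}|U|<\rho,\qquad U(-\sigma)=\tanh h.\tag{7}
$$

*Step 2: rational approximation.* The map $p\mapsto1/(p+2)$ takes $\overline D\cup\{\infty\}$ onto a closed disc. Hence $U$ is a uniform limit of polynomials in $1/(p+2)$.

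Multiply these by $(1+\varepsilon'(p+1))^{-2}$. This factor has modulus at most one on $\overline D$ and tends to one locally uniformly as $\varepsilon'\downarrow0$. Since $U(\infty)=0$, the products still approximate $U$ uniformly. Adding a small multiple of $(p+2)^{-2}$ restores the value at $-\sigma$.

For each $j\in J_+$ we thus obtain a rational function $R_j=O(|p|^{-2})$, without poles in $\overline D$, that satisfies (7) with $h=h_j$.

*Step 3: gluing.* Put $J=J_+\cup(-J_+)$, $R_{-j}(p)=\overline{R_j(\bar p)}$, $h_{-j}=\bar h_j$ and $p_j=-\sigma+ij\omega$. Define

$$
W(p)=\frac{\rho d\,p}{p+\omega^2}+\sum_{l\in J}\left(R_l(p-il\omega)+\frac{e_l}{(p-il\omega+2)^2}\right).\tag{8}
$$

The conditions $W(p_j)=\tanh h_j$, $j\in J$, form a linear system for the $e_l$. As $\omega\to\infty$, its matrix tends to $(2-\sigma)^{-2}I$ and its right side is $O(1/\omega)$. For large $\omega$ it therefore has a unique solution, and $e_l=O(1/\omega)$. Uniqueness gives $e_{-l}=\bar e_l$, so $W$ is real. It remains to check that $W\in\mathcal W_\rho$.

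First let $p\in\overline D$ with $|p|\le\omega^{3/2}$. Choose $j\in J$ minimizing $|\operatorname{Im}p-j\omega|$. Every other $l$ has $|\operatorname{Im}p-l\omega|\ge\omega/2$, so

$$
W(p)=R_j(p-ij\omega)+O(\omega^{-1/2})
$$

uniformly. By (7), for large $\omega$ we have $W(p)\in\Omega$, and $|W(p)|<\rho$ if $p\in D_0$.

Now let $p\in\overline D$ with $|p|\ge\omega^{3/2}$. The sum in (8) has modulus at most $c_2/|p|^2$, with $c_2$ independent of large $\omega$. The first term has modulus at most $\rho$ once $\omega^2\ge2$. Hence $|W(p)|<1$ for large $\omega$, so $W(p)\in\Omega$. If moreover $p=i\nu$, then

$$
|W(i\nu)|\le\rho-\frac{\rho\,\omega^4}{2(\nu^2+\omega^4)}+\frac{c_2}{\nu^2}.
$$

This is at most $\rho$ as soon as $c_2(\omega^{-4}+\nu^{-2})\le\rho/2$, which holds for large $\omega$.

Thus $|W|\le\rho$ on the whole imaginary axis, and by the maximum principle on $D_0$. ∎

## 4 Main results

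### 4.1 The extremal constant

We first estimate $m(\rho)$. Put $\tau_0=\operatorname{arsinh}1=\log(1+\sqrt2)$.

**Theorem 1.** *For $0<\rho<1$,*

$$
\max\left\{1-\frac{\tau_0}{\operatorname{arcosh}(1/\rho)},\ \ 1-\frac{\rho+\sqrt{1+\rho^2}}{1+\sqrt2}\right\}\le m(\rho)\le1-\frac{\tau_0}{\operatorname{arsinh}(1/\rho)}.\tag{9}
$$

*In particular, $0<m(\rho)<1$, and (1) holds for $m=m(\rho)$.*

*Proof.* For the upper bound, let $\tau=\operatorname{arsinh}(1/\rho)>\tau_0$ and

$$
W(p)=\frac1{\cosh\big(\tau(p+1)+i\pi/2\big)} .
$$

If $\operatorname{Re}\zeta>0$, then $\cosh\zeta\notin[-1,1]$ and $|\cosh\zeta|\ge\sinh\operatorname{Re}\zeta$. Hence $W\in\mathcal W_\rho$. Moreover, $|W(-\sigma)|=1/\sinh(\tau(1-\sigma))$, which equals one at $\sigma=1-\tau_0/\tau$.

For the lower bounds, let $W\in\mathcal W_\rho$ and $|W(-\sigma)|\ge1$. The map $\Phi(w)=2w/(1+w^2)$ is conformal from the unit disc onto $\Omega$, and

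$$
\frac{2|w|}{1+|w|^2}\le|\Phi(w)|\le\frac{2|w|}{1-|w|^2}.
$$

So $g=\Phi^{-1}\circ W$ satisfies $|g|<1$ on $D$, $|g|\le e^{-\operatorname{arcosh}(1/\rho)}$ on $D_0$, and $|g(-\sigma)|\ge e^{-\tau_0}$. Hadamard's three-lines theorem gives $(1-\sigma)\operatorname{arcosh}(1/\rho)\le\tau_0$. This is the first lower bound.

Next, apply the Schwarz–Pick lemma to $H=\operatorname{artanh}W:D\to\Sigma$. It gives

$$
\frac{|H'(p)|}{\cos\operatorname{Im}H(p)}\le\frac1{1+\operatorname{Re}p}.
$$

We have $|\operatorname{Im}H(0)|\le\arctan\rho$ and $|\operatorname{Im}H(-\sigma)|\ge\pi/4$. A primitive of $1/\cos\eta$ is $\operatorname{arsinh}\tan\eta$, so integration over $[-\sigma,0]$ yields

$$
\tau_0-\operatorname{arsinh}\rho\le-\log(1-\sigma).
$$

This is the second lower bound.

As $\kappa\downarrow1$ we have $\rho\sim(\kappa-1)/4$. Both $\operatorname{arcosh}(1/\rho)$ and $\operatorname{arsinh}(1/\rho)$ equal $\log(2/\rho)+O(\rho^2)$, which gives the first part of (1). As $\kappa\to\infty$ we have $1-\rho\sim2/\sqrt\kappa$. The second lower bound is then asymptotic to $\sqrt{2/\kappa}$, and the upper bound to $\tau_0^{-1}\sqrt{2/\kappa}$. Since $\sqrt2/\tau_0=1.604\ldots$, the second part of (1) follows. ∎

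### 4.2 The optimal rate guarantee

We can now solve the problem of Section 2.3.

**Theorem 2.** *Let $q,s,r,k_1,k_2$ satisfy Assumption 3.*

(a) *If the plant satisfies Assumptions 1 and 2 and $\alpha>0$, then for every admissible controller, every solution of the PBC loop satisfies*

$$
\gamma(x)\ge m(\rho)\,\alpha .
$$

(b) *Let $m(\rho)<\sigma<1$. There is a minimal linear plant satisfying Assumption 1, with $\alpha\ge1$, that has the following property. For every $\beta>0$ there is an admissible linear controller (3), with all eigenvalues in $\operatorname{Re}p<-\beta$, whose PBC loop has a solution with $\gamma(x)=\sigma$.*

*Hence the infimum of $\gamma(x)/\alpha$ is exactly $m(\rho)$.*

We use the bounded real lemma in two forms [10], [11]. Consider $\dot x=Fx+Ga$, $w=Nx+d'a$, with $F$ Hurwitz. If its $H_\infty$ norm is less than one, there is $P\succ0$ for which the quadratic form

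$$
2x^\top P(Fx+Ga)+w^2-a^2
$$

is negative definite in $(x,a)$. If the norm is at most one and the realization is minimal, there is $P\succ0$ for which this form is negative semidefinite.

*Proof of (a).* By Lemma 1, the function $p\mapsto\rho T(\alpha p)$ and its vertical translates belong to $\mathcal W_\rho$. Fix $0<\sigma<m(\rho)\alpha$. Definition 1 gives $\rho|T(p)|<1$ for $\operatorname{Re}p\ge-\sigma$, and also $\rho|T(\infty)|=\rho|d|<1$. The matrix $A_0+\sigma I$ is Hurwitz. The strict bounded real lemma therefore gives $P\succ0$ and $\varepsilon>0$ with

$$
2x^\top P(Ax+Bu)+2\sigma x^\top Px+\rho^2b^2-a^2\le-\varepsilon\|x\|^2 .
$$

In the sector, $\rho^2b^2-a^2\ge0$ by (5), and $|u|=O(\|x\|)$. By Assumption 2, replacing $Ax+Bu$ with $f(x,u)$ changes the left side by $o(\|x\|^2)$. Hence

$$
\tfrac{d}{dt}\,x^\top Px\le-2\sigma\,x^\top Px
$$

almost everywhere while $x$ is small. The stability theorem gives $x(t)\to0$, so $\gamma(x)\ge\sigma$. Now let $\sigma\uparrow m(\rho)\alpha$. ∎

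*Proof of (b). Step 1: the target values.* There are $\sigma_0\in(0,\sigma)$ and $H\in\mathcal H_\rho$ with $|\operatorname{Im}H(-\sigma_0)|\ge\pi/4$. The function $\operatorname{Im}H$ is bounded and harmonic, and $|\operatorname{Im}H(0)|<\pi/4$. By the strong maximum principle on the half-plane $\operatorname{Re}p>-\sigma$, we have $|\operatorname{Im}H|>\pi/4$ somewhere on its boundary line.

After a vertical translation and possibly a conjugation, $K_\sigma$ contains a point with imaginary part above $\pi/4$. Since $K_\sigma$ is convex and has $0$ in its interior, $\operatorname{int}K_\sigma$ contains such a point too. We can therefore choose

$$
\xi+i\eta\in\operatorname{int}K_\sigma,\qquad \pi/4<\eta<\pi/2,\qquad\tanh\xi\ne\rho d .
$$

By symmetry and convexity, the segment $\xi+i[-\eta,\eta]$ lies in $\operatorname{int}K_\sigma$.

*Step 2: the signals.* Apply Lemma 2 with $\lambda_0=\cot\eta$. Then $w_j=\tanh(i\eta_j)$, where $\eta_j\in\{0,\pm\arctan(1/\lambda)\}\subset(-\eta,\eta)$. Put $h_j=\xi+i\eta_j$ and

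$$
\mathsf A=\mathsf a\cosh\xi+\mathsf b\sinh\xi,\qquad \mathsf B=\mathsf a\sinh\xi+\mathsf b\cosh\xi .
$$

The identity $\mathsf B^2-\mathsf A^2=\mathsf b^2-\mathsf a^2$ and the addition formula for $\tanh$ give

$$
|\mathsf A(t)|\le|\mathsf B(t)|,\qquad\hat{\mathsf B}_j=\tanh(h_j)\,\hat{\mathsf A}_j.\tag{10}
$$

Let $J=\{j:\hat{\mathsf A}_j\ne0\}$, a finite symmetric set of odd integers. Since $w_j$ is purely imaginary, $\hat{\mathsf A}_j=(\cosh\xi+w_j\sinh\xi)\hat{\mathsf a}_j$ vanishes only if $\hat{\mathsf a}_j$ does. As $\mathsf b\not\equiv0$, some $j\in J$ has $\eta_j\neq0$.

*Step 3: the plant.* Apply Lemma 3 to the $h_j$ with $j\in J$ and $j>0$, obtaining $\omega$ and $W$. The real rational function $T=W/\rho$ takes a nonreal value, so it is nonconstant. Let $(A_0,B_0,C_0,d)$ be a real minimal realization of $T$, and define $(A,B,C)$ by (6).

This plant is minimal, hence detectable. Since $\|T\|_\infty\le1$, the bounded real lemma gives a positive definite quadratic storage function for the supply rate $a^2-b^2=qu^2+2suy+ry^2$. Thus Assumption 1 holds. Lemma 1(a) gives $\alpha\ge1$.

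With $p_j=-\sigma+ij\omega$, the plant has the real trajectory

$$
x(t)=\rho\sum_{j\in J}(p_jI-A_0)^{-1}B_0\hat{\mathsf A}_je^{p_jt},\qquad a(t)=\rho e^{-\sigma t}\mathsf A(\omega t),\qquad b(t)=e^{-\sigma t}\mathsf B(\omega t).
$$

The formula for $b$ follows from $W(p_j)=\tanh h_j$ and (10). By (10), this trajectory satisfies the sector condition (5) at all times.

Its output $y=(b-da)/c_1$ equals $\sum_{j\in J}y_je^{p_jt}$, where

$$
y_j=(\tanh h_j-\rho d)\hat{\mathsf A}_j/c_1 .
$$

Every $y_j$ is nonzero, because $\tanh h_j$ is either nonreal or equal to $\tanh\xi\neq\rho d$. In particular, $e^{\sigma t}x(t)$ is periodic and not identically zero, so $\gamma(x)=\sigma$.

*Step 4: the controller.* Both $u$ and $y$ are real combinations of the exponentials $e^{p_jt}$, $j\in J$. We can therefore write

$$
\dot\zeta=E\zeta,\qquad y=F\zeta,\qquad -u=G\zeta,
$$

with real matrices, where $E$ has the simple eigenvalues $p_j$. The pair $(E,F)$ is observable because all $y_j$ are nonzero. Choose $\Lambda$ so that $E-\Lambda F$ has its spectrum in $\operatorname{Re}p<-\beta$, and take

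$$
\dot z_1=GEz_2-2\beta(z_1-Gz_2),\qquad \dot z_2=Ez_2+\Lambda(y-Fz_2).
$$

This controller is admissible. Its eigenvalues are $-2\beta$ and those of $E-\Lambda F$. The function $(x,z_1,z_2)=(x,G\zeta,\zeta)$ solves the unprojected loop and stays in $\mathcal S$. It therefore solves the PBC loop. ∎

**Remark 1.** The proof of (a) uses only the sector condition and $x(t)\to0$. It thus applies to convergent trajectories under any other mechanism that enforces (4), such as a time-varying gain. In (b), the slow solution is not caused by a slow controller pole, since $\beta$ is arbitrary. The order of the plant depends on $\sigma$, and we make no claim of sharpness at a fixed order.

## 5 Examples

### 5.1 Values of the constant

The table evaluates (9), rounded outwards. The first two rows correspond to the sectors used for the passive plants in [1].

| Sector | $\kappa$ | Lower bound on $m$ | Upper bound on $m$ |
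|---|---|---|---|
| $[0.45,0.6]$ (TORA) | $4/3$ | 0.7349 | 0.7352 |
| $[3.5,6]$ (mass-spring-damper) | $12/7$ | 0.6734 | 0.6746 |
| $[1,4]$ | $4$ | 0.5000 | 0.5154 |
| $[1,100]$ | $100$ | 0.1259 | 0.1445 |

So in the narrow sector $[0.45,0.6]$, a PBC can lose more than 26% of the rate of the slowest static gain on some passive plant. Under Assumptions 1 and 2 it never loses 27%.

For the mass-spring-damper of [1], the static loops have characteristic polynomial $p^2+(k+0.01)p+10$, so $\alpha=1.755$ on $[3.5,6]$. Every admissible PBC in this sector therefore gives $\gamma(x)>1.18$.

### 5.2 A passive plant that is not differentiable

The stability theorem does not require Assumption 2. A rate comparison cannot do without it, however thin the sector.

**Proposition 1.** *Let $0<k_1<k_2$. There is $c>0$ such that, for every small $\varepsilon>0$, some globally Lipschitz, detectable, passive plant of order two has both of the following properties:*

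- *Every static gain in $[k_1,k_2]$ makes it globally exponentially stable with rate $c$.*
- *The PBC loop with some admissible linear controller has a solution with $\gamma(x)=k_2\varepsilon^2$.*

*Proof.* Write $x=\|x\|(\cos\theta,\sin\theta)^\top$, and set

$$
k_*(\theta)=k_1\sin^2\theta+k_2\cos^2\theta,\qquad y=\varepsilon x_1,\qquad e=u+k_*(\theta)y,\qquad\sigma=k_2\varepsilon^2 .
$$

Consider the plant

$$
\dot x=\begin{pmatrix}-\sigma&-1\\1&-\sigma\end{pmatrix}x+\begin{pmatrix}\varepsilon e\\0\end{pmatrix}-\min\Big\{1,\frac{|e|}{\varepsilon\|x\|}\Big\}\,x,
$$

extended continuously to $x=0$. Its right side is positively homogeneous of degree one in $(x,u)$ and locally Lipschitz away from $(0,0)$. Hence it is globally Lipschitz.

For $V=\|x\|^2/2$ we have

$$
\dot V\le-\sigma\|x\|^2+uy+k_*(\theta)y^2\le uy,
$$

so the plant is passive. If $u\equiv y\equiv0$, then $e\equiv0$ and $x\to0$, so it is detectable.

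Under $u=-ky$, put $g_k(\theta)=(k_*(\theta)-k)\cos\theta$. Then $|g_k|\le k_2$, and

$$
\dot\theta=1-\varepsilon^2g_k\sin\theta,\qquad
\tfrac{d}{dt}\log\|x\|=-\sigma+\varepsilon^2g_k\cos\theta-\min\{1,|g_k|\}\le-\min\{1,|g_k|\}.
$$

The mean of $\min\{1,|g_k|\}$ over a period is positive and continuous in $k$. Let $3c$ be its minimum over $[k_1,k_2]$, which does not depend on $\varepsilon$. If $k_2\varepsilon^2\le\frac12$, then $\frac12\le\dot\theta\le\frac32$. Each revolution thus takes time at most $4\pi$ and reduces $\log\|x\|$ by at least $4\pi c$. This proves the first property.

Finally, $x(t)=\exp(-\sigma t)(\cos t,\sin t)^\top$ with $u(t)=-k_*(t)y(t)$ is a trajectory with $e\equiv0$, and it satisfies (4). Its input is a combination of $\exp(-\sigma t)\cos t$ and $\exp(-\sigma t)\cos3t$. Hence $-u=G\zeta$ with $\dot\zeta=E\zeta$ and $E$ Hurwitz. The admissible controller $\dot z_1=GEz_2$, $\dot z_2=Ez_2$ reproduces this trajectory, which has $\gamma(x)=\sigma$. ∎

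## 6 Conclusion

For detectable dissipative plants that are differentiable at the origin, the sector design of [1] preserves a fixed fraction of the decay rate of the slowest static gain, independently of the plant order and of the admissible controller. The best such fraction is $m(\rho)$. It is below one for every sector and is approached by linear plants with stable linear unprojected controllers. For Lipschitz passive plants the best fraction is zero.

We have not found a closed form for $m(\rho)$. Its thin-sector asymptotics are exact, while its wide-sector constant is located between $1.41$ and $1.61$. The best fraction at a fixed plant order remains open.
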